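# What Projection Pursuit Can Find in Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample size is proportional to the dimension, a projection chosen after seeing the data can have an empirical distribution far from its population counterpart. Exact descriptions of this effect require projections to be Gaussian in the population, which fails even for independent signs. We remove this requirement through a PAC-Bayesian bound on the complexity of the non-Gaussian directions. We obtain: i) a decomposition of every projection into a *core*, taken from a subexponential list, and a residual that behaves as a Gaussian mixture, assuming only uniformly integrable squared marginals; ii) a corresponding equivalence theorem for non-convex empirical risk minimization, with arbitrary labels, constraints and penalties; and iii) an exact variational description of all training and test distributions of one-dimensional projections, for a class of data that includes every isotropic log-concave law.

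## 1 Introduction

Projection pursuit looks for informative low-dimensional views of a point cloud (Friedman & Tukey, 1974). To interpret its output, one must know which views the search itself can create. The same question governs the training error of any predictor that acts through a few linear features. For $n$ standard Gaussian points in $\mathbb R^d$, Diaconis & Freedman (1984) showed that all projections look Gaussian when $n/d\to\infty$, and that this fails when $n/d\to\alpha<\infty$. Bickel et al. (2018) and Montanari & Zhou (2022) gave inner and outer bounds on the resulting *feasible set* of distributions. Montanari & Zhou (2024) conjectured a Parisi formula for its support function, which determines its closed convex hull. The free energy behind the one-dimensional problem was recently computed by OpenAI (2026), and algorithmic thresholds are studied by Huang et al. (2026).

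This theory concerns Gaussian data. Universality theorems transfer it to other data if every admissible projection is asymptotically normal (Hu & Lu, 2023; Montanari & Saeed, 2022), possibly within given mixture components (Dandi et al., 2023). That hypothesis excludes the very directions that projection pursuit looks for, and the conclusion can fail without it. For independent signs, a coordinate direction yields a two-point law, which is infeasible for Gaussian data when $\alpha>1$ (Montanari & Zhou, 2022). Corrections to universality are known for convex learning problems (Mai & Liao, 2025; Wen et al., 2025; Yaakoubi et al., 2026). Results that cover all directions give the order of magnitude of the largest error (Bartl & Mendelson, 2022; Boedihardjo, 2024).

We therefore ask: *what is the feasible set of a non-Gaussian point cloud?* To our knowledge, this was unknown even for independent signs. When quadratic forms of the data concentrate, our answer is the following. Fix a vector $c$ with $\|c\|\le1$, without looking at the sample. Then choose a unit vector $u$, looking at the sample as much as desired, and form
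$$\langle c,x_i\rangle+\sqrt{1-\|c\|^2}\,\langle u,g_i\rangle,\qquad i\le n,$$
where the $g_i$ are independent standard Gaussian vectors. Asymptotically, these are exactly the feasible projections. For each $c$, their distributions fill a convex set that we describe by a variational formula.

Section 2 sets out the model. Section 3 gives a decomposition of projections for general data and applies it to empirical risk minimization. Section 4 computes the feasible set. All proofs are in the appendix.

**Notations.** We write $B^d$ for the unit ball, $\pi_d$ for the uniform law on $\mathbb S^{d-1}$, and $\mathbb B_m$ for the $d\times m$ matrices with columns in $B^d$. The variables $G\in\mathbb R$ and $g,g_i\in\mathbb R^d$ are standard Gaussian and independent of everything else. The space $\mathcal P_m$ of probability measures on $[0,1]\times\mathbb R^m$ carries the bounded-Lipschitz metric, and $d_H$ denotes Hausdorff distance. Limits are taken as $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and $m$ fixed.

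## 2 Background

### 2.1 Feasible Projections

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(x,y)\in\mathbb R^d\times[0,1]$. The label $y$ may depend on $x$ in any way, and $y=0$ gives the unsupervised problem. For $W\in\mathbb R^{d\times m}$, the *training law* and the *test law* are
$$\hat P_W=\frac1n\sum_{i=1}^n\delta_{(y_i,W^\top x_i)},\qquad P_W=\mathrm{Law}(y,W^\top x).$$

**Definition 1 (Feasible set).** $\mathcal F_d=\{(\hat P_w,P_w):w\in\mathbb S^{d-1}\}$.

We use two assumptions. Throughout, $r=\|x\|/\sqrt d$.

**Assumption 1.** $\mathbb E xx^\top=I$, and $\omega(M):=\sup_d\sup_{\|u\|=1}\mathbb E(\langle x,u\rangle^2-M)_+\to0$ as $M\to\infty$.

**Assumption 2.** $\mathbb E|x^\top Ax-r^2\operatorname{tr}A|=o(d)$, uniformly over symmetric $A$ with $\|A\|_{\rm op}\le1$.

**Examples.** For isotropic data, Assumption 1 follows from a uniform bound on any marginal moment of order above two. Assumption 2 relaxes the usual condition for the Marchenko–Pastur law (Bai & Zhou, 2008) by allowing a random radius. Both hold in each of the following cases:

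- independent standardized coordinates with bounded fourth moments;
- isotropic log-concave laws, whose Poincaré constant is $O(\log d)$ (Klartag, 2023);
- either of these multiplied by an independent scalar with a fixed law of unit second moment.

### 2.2 The Parisi Functional

A *step path* $q$ is given by $0=\zeta_{-1}<\zeta_0<\dots<\zeta_k=1$ and $0\le q_0\le\dots\le q_k\le q_{k+1}=1$. We identify it with the function equal to $q_j$ on $[\zeta_{j-1},\zeta_j)$.

**Definition 2.** Let $a$ be a random *mark* and $\psi(a,z)$ a function of $a$ and $z\in\mathbb R$. For fixed $a$, set $\varphi_{k+1}=\psi(a,\cdot)$ and
$$\varphi_j(z)=\frac1{\zeta_j}\log\mathbb E_G\exp\Big(\zeta_j\varphi_{j+1}\big(z+\sqrt{q_{j+1}-q_j}\,G\big)\Big),\qquad j=k,\dots,0.$$
Define $\Phi_\psi(q)=\mathbb E_{a,G}\,\varphi_0(\sqrt{q_0}\,G)$. If $q_k<1$, let $D_j=\sum_{l=j}^k\zeta_l(q_{l+1}-q_l)$ and
$$S(q)=\frac12\Big[\frac{q_0}{D_0}+\sum_{j<k}\frac1{\zeta_j}\log\frac{D_j}{D_{j+1}}+\log D_k\Big].$$

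## 3 Gaussian Equivalence for Data-Dependent Projections

### 3.1 A Generic Decomposition

Let $\Sigma=\Sigma(x,y)$ be a random positive semidefinite matrix with $\mathbb E\Sigma\preceq I$. The next definition says that, along a set of residuals $\mathcal V$, the data can be replaced by $\Sigma^{1/2}g$.

**Definition 3.** Let $C\in\mathbb R^{d\times m}$ and $\mathcal V\subset\mathbb R^{d\times m}$. The pair $(C,\mathcal V)$ is *$\varepsilon$-Gaussian* if
$$\Big|\mathbb E e^{i(sy+\langle x,c+v\rangle)}-\mathbb E e^{i(sy+\langle x,c\rangle)-\langle\Sigma v,v\rangle/2}\Big|\le\varepsilon\tag{1}$$
for all integers $|s|\le1/\varepsilon$, all $c=Ct_0$, and all finite sums $v=\sum_{l\ge1}V_lt_l$ with $V_l\in\mathcal V$ and $\sum_{l\ge0}\|t_l\|_1\le1/\varepsilon$.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $m$ and $\varepsilon\in(0,1)$. There is $K=K(m,\varepsilon,\omega)$ such that the following holds for all large $d$.*

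*(a) There is a class variable $\kappa=\kappa(x)\in\{1,\dots,K\}$ with the following property for $\Sigma=\mathbb E[xx^\top\mid\kappa]$. The set $\mathbb B_m$ has a deterministic partition into at most $e^{\varepsilon d}$ cells. Each cell $T$ has a core $C\in\mathbb B_m$ such that $(C,T-C)$ is $\varepsilon$-Gaussian, and all entries of $C^\top(W-C)$, $W\in T$, lie in $[-\varepsilon,\varepsilon]$.*

*(b) If Assumption 2 also holds, such a partition exists for $\Sigma=r^2I$. Moreover, every $c\in B^d$ has a set $\mathcal U_c\subset\mathbb S^{d-1}$ with $\pi_d(\mathcal U_c)\ge1-\varepsilon$ such that $(c,\mathcal U_c)$ is $\varepsilon$-Gaussian and $|\langle c,u\rangle|\le\varepsilon$ on $\mathcal U_c$.*

**Role of the PAC-Bayesian bound.** The vectors $\mathbb E(x-i\Sigma u)e^{i\langle x,u\rangle}$ measure the failure of Stein's identity. The main step shows that they form a set of Gaussian width $o(\sqrt d)$. We write each of them as an average over a *wide* Gaussian posterior centered at $u$, which costs little relative entropy. Concentration of quadratic forms within each class then controls the variance under that posterior.

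Gaussian posteriors were used for related purposes by Catoni & Giulini (2017) and Zhivotovskiy (2024). The form used here is closest to the tensor norm bound of Aden-Ali (2025). Measuring complexity through a set of gradients goes back to Chatterjee & Dembo (2016) and Eldan (2018).

**Discussion.** Theorem 1(a) assumes no mixture structure: the classes are constructed in the proof. Uniform integrability, however, cannot be dropped. Let $x$ be uniform on $\{\pm\sqrt d\,e_j\}$ and $\varepsilon<1/8$. By Hoeffding's inequality, some cell contains two points of $\{\pm d^{-1/2}\}^d$ that differ in at least $d/4$ coordinates. Their difference $v_0$ satisfies $\langle x,v_0\rangle\in\{0,\pm2\}$, while $\langle\Sigma v_0,v_0\rangle$ lies in $[0,4]$ and has mean at least $1$. Hence (1) fails for $s=0$, $c=0$ and $v=\pi v_0$.

### 3.2 Application to Empirical Risk Minimization

Apply Theorem 1(a) with $\varepsilon=\varepsilon_d$ tending to zero slowly enough. Let $C(W)$ be the core of the cell containing $W$, and let $\Sigma^{(i)}=\Sigma(x_i,y_i)$. Define
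$$\tilde P_W=\frac1n\sum_{i=1}^n\delta_{\left(y_i,\;C(W)^\top x_i+(W-C(W))^\top(\Sigma^{(i)})^{1/2}g_i\right)}.$$

**Theorem 2.** *Suppose Assumption 1 holds. For every bounded continuous $L:\mathcal P_m^2\to\mathbb R$, all nonempty deterministic sets $T_d\subset\mathbb B_m$, and all deterministic penalties $\mathrm{pen}_d:T_d\to[0,\infty)$,*
$$\inf_{W\in T_d}\big\{L(\hat P_W,P_W)+\mathrm{pen}_d(W)\big\}-\inf_{W\in T_d}\big\{L(\tilde P_W,P_W)+\mathrm{pen}_d(W)\big\}\longrightarrow0$$
*in probability.*

Taking $L(P,Q)=\int h\,dP$ covers the training of any network with $m$ first-layer units under a bounded continuous loss. Neither convexity nor asymptotic normality is needed. Since constraints and penalties are arbitrary, general covariances are covered by whitening, as long as the admissible projections have bounded second moments.

## 4 Characterization of the Feasible Set

### 4.1 A Gaussian Model with Marks

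Let $\mathcal N$ be the compact set of laws of marks $a=(y,\xi,\sigma)\in[0,1]\times\mathbb R\times[0,\infty)$ with $\mathbb E(\xi^2+\sigma^2)\le1$. For $\nu\in\mathcal N$ and bounded Lipschitz $h$, put $\psi(a,z)=h(y,\xi+\sigma z)$ and
$$f_\nu(h)=\inf_{q:\,q_k<1}\{\alpha\Phi_\psi(q)+S(q)\},\qquad \mathrm{val}_\nu(h)=\lim_{\beta\to\infty}\frac{f_\nu(\beta h)}{\alpha\beta}.$$
The existence of this limit is part of Proposition 2. Define
$$\Gamma(\nu)=\Big\{Q\in\mathcal P_1:\int h\,dQ\le\mathrm{val}_\nu(h)\ \text{ for all bounded Lipschitz }h\Big\},\qquad P^*_\nu=\mathrm{Law}(y,\xi+\sigma G).$$
Given i.i.d. marks, let $Q_u=n^{-1}\sum_i\delta_{(y_i,\,\xi_i+\sigma_i\langle g_i,u\rangle)}$.

**Proposition 1.** *If the marks have law $\nu_d\to\nu$ in $\mathcal N$, then for every bounded Lipschitz $h$,*
$$\frac1d\log\int\exp\Big(n\int h\,dQ_u\Big)\,d\pi_d(u)\to f_\nu(h)\quad\text{in probability.}$$

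Without marks, this limit was determined by OpenAI (2026). We need marks, so we include a proof, but we claim no novelty for its method. It combines the contact-point argument of Mourrat (2021), the scheme of Aizenman et al. (2003), and the theory in Panchenko (2013).

**Proposition 2.** *In the same setting, $\max_u\int h\,dQ_u\to\mathrm{val}_\nu(h)$ and $d_H(\{Q_u:u\in\mathbb S^{d-1}\},\Gamma(\nu))\to0$ in probability.*

With $y=\xi=0$ and $\sigma=1$, this shows that the Gaussian feasible set for one-dimensional projections is convex. Its support function therefore determines the set itself.

### 4.2 Application to Non-Gaussian Data

For $c\in B^d$, let $\nu_c\in\mathcal N$ be the law of $\big(y,\langle c,x\rangle,r\sqrt{1-\|c\|^2}\big)$.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$d_H\Big(\mathcal F_d,\ \bigcup_{c\in B^d}\Gamma(\nu_c)\times\{P^*_{\nu_c}\}\Big)\longrightarrow0\quad\text{in probability.}$$

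The data distribution thus enters only through its one-dimensional marginals, taken jointly with the label and the radius. Proposition 2 gives $\max_{Q\in\Gamma(\nu)}\int h\,dQ=\mathrm{val}_\nu(h)$. We can therefore read off the optimal training value and the largest generalization gap.

**Corollary 1.** *Under Assumptions 1 and 2, for every bounded Lipschitz $h$,*
$$\max_{\|w\|=1}\int h\,d\hat P_w=\sup_{c\in B^d}\mathrm{val}_{\nu_c}(h)+o_{\mathbb P}(1),$$
$$\max_{\|w\|=1}\int h\,d(\hat P_w-P_w)=\sup_{c\in B^d}\Big\{\mathrm{val}_{\nu_c}(h)-\int h\,dP^*_{\nu_c}\Big\}+o_{\mathbb P}(1).$$

## 5 Conclusion

The non-Gaussian part of a projection can be specified with $o(d)$ nats, which is too little information to overfit a sample of size proportional to $d$. All overfitting comes from a residual that behaves as a Gaussian mixture. This yields an equivalence theorem for any fixed number of projections, and an exact feasible set for one projection under Assumption 2. We have not evaluated the mixture model for general class covariances, nor sought rates of convergence.

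## A1 Preliminaries

### A1.1 Tightness and Polynomial Indices

Let $X_i\in\mathbb R^d$ be i.i.d. with $\mathbb EX_iX_i^\top\preceq I$. Symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_{u\in B^d}\frac1n\sum_i|\langle X_i,u\rangle|\le1+2\sqrt{d/n}.\tag{A1}$$
This applies to $x_i$, to $(\Sigma^{(i)})^{1/2}g_i$ and to $\sigma_ig_i$. Consequently, empirical laws are Lipschitz in the projection vectors, with a constant of bounded expectation. Also, with probability $1-O(1/M)$, they all lie in the compact set $\mathcal K_M=\{P:\int\|z\|\,dP\le M\}$.

A *polynomial index* is a functional $L(P,Q)=\ell(\int\mathbf h\,dP,\int\mathbf h\,dQ)$. Here $\ell$ is a polynomial, and $\mathbf h$ is a finite list of real or imaginary parts of $e^{i(sy+\langle t,z\rangle)}$ with $s\in\mathbb Z$ and $t\in\mathbb R^m$. Such functionals are bounded and Lipschitz. They separate points, so by the Stone–Weierstrass theorem they are dense in $C(\mathcal K_M^2)$.

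### A1.2 Two Facts on Probability Cascades

Both facts are from Panchenko (2013, Chapters 2 and 4). Let $(v_\gamma)_{\gamma\in\mathbb N^k}$ be the weights of the Ruelle cascade with parameters $\zeta_0<\dots<\zeta_{k-1}$. Write $\gamma|j$ for the ancestor of $\gamma$ at depth $j$, and $\gamma\wedge\gamma'$ for the depth of the last common ancestor.

**Fact 1.** Attach independent variables to the nodes, identically distributed at each depth and independent of the weights. Let $X_k(\gamma)$ be a fixed function of the variables along the path to $\gamma$, with $e^{X_k}$ integrable given the root variable. Define $X_j=\zeta_j^{-1}\log\mathbb E_{j+1}e^{\zeta_jX_{j+1}}$, where $\mathbb E_{j+1}$ integrates the variable at depth $j+1$. Then, given the root variable:

- $\log\sum_\gamma v_\gamma e^{X_k(\gamma)}$ has mean $X_0$, and its variance is bounded in terms of $\zeta$ only;
- two leaves drawn from the weights proportional to $v_\gamma e^{X_k(\gamma)}$ satisfy $\mathbb P(\gamma\wedge\gamma'\ge j)=1-\zeta_{j-1}$.

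The variance bound holds because, for unnormalized weights, the tilted sum has the law of $e^{X_0}$ times the untilted sum, which is a positive stable variable.

**Fact 2.** Let $(R_{ll'})_{l\ne l'}$ be a limit in law of arrays $\langle u^l,u^{l'}\rangle$, where the $u^l$ are i.i.d. from a random measure on a unit sphere. Suppose that it satisfies the Ghirlanda–Guerra identities
$$j\,\mathbb E[fR_{1,j+1}^p]=\mathbb E[f]\,\mathbb E[R_{12}^p]+\sum_{l=2}^j\mathbb E[fR_{1l}^p]$$
for all $j,p$ and all continuous functions $f$ of the first $j$ replicas. Then $R_{12}\ge0$. If step paths converge in $L^1$ to the quantile function $q^*$ of $R_{12}$, their cascade arrays $(q_{\gamma^l\wedge\gamma^{l'}})_{l\ne l'}$ converge in law to $R$.

## A2 Postponed Proofs for Section 3

### A2.1 Construction of the Classes

A *$\delta$-proxy with $K$ classes* is a random matrix $\Sigma=\Sigma_{\kappa(x)}$, with $\Sigma_1,\dots,\Sigma_K\succeq0$, such that
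$$\mathbb E\Sigma\preceq I,\qquad\mathbb E(\langle\Sigma u,u\rangle-M)_+\le\omega(M),\qquad\mathbb E|x^\top Ax-\operatorname{tr}A\Sigma|\le\delta d\tag{A2}$$
for all unit $u$, all $M\ge0$, and all symmetric $A$ with $\|A\|_{\rm op}\le1$.

**Lemma A1.** *Under Assumption 1, there is a $\delta$-proxy $\Sigma=\mathbb E[xx^\top\mid\kappa]$ with at most $K(\delta,\omega)$ classes. If Assumption 2 also holds and $d$ is large, there is also one of the form $\bar r^2I$, with $\bar r\le r$ and $\mathbb E(r^2-\bar r^2)\le\delta$.*

*Proof.* By Jensen's inequality, every conditional expectation of $xx^\top$ satisfies the first two conditions in (A2). For the same reason, $\mathbb E(r^2-M)_+\le\omega(M)$.

Start from the trivial $\sigma$-field $\mathcal G_0$. Suppose that $\mathbb E[xx^\top\mid\mathcal G_{j-1}]$ violates the third condition for some $A_j$. Put $f_j=x^\top A_jx/d$, and let $s_j\in\{\pm1\}$ be the sign of $f_j-\mathbb E[f_j\mid\mathcal G_{j-1}]$. Let $\mathcal G_j$ be generated by $\mathcal G_{j-1}$ and $s_j$, and set $b_j=s_j-\mathbb E[s_j\mid\mathcal G_{j-1}]$. The $b_j$ are orthogonal, with $|b_j|\le2$, $\mathbb Eb_j^2\le1$ and $\mathbb Eb_jf_j>\delta$.

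Let primes denote an independent copy, and let $Y=\langle x,x'\rangle^2/d$. By Cauchy–Schwarz,
$$\delta^2\le\|\mathbb E\,b_jxx^\top\|_F^2/d=\mathbb E[b_jb_j'Y].$$
After $J$ steps, $U=J^{-1}\sum_jb_jb_j'$ satisfies $|U|\le4$ and $\mathbb EU^2\le1/J$. Hence, for all $M,M'$,
$$\delta^2\le\frac{MM'}{\sqrt J}+4\,\mathbb E(Y-MM')_+\le\frac{MM'}{\sqrt J}+4\omega(M)+4M\omega(M').$$
The last step uses $Y=r'^2\langle x,x'/\|x'\|\rangle^2$ and $(ab-MM')_+\le a(b-M)_++M(a-M')_+$. Choosing $M$ and then $M'$ large bounds $J$ in terms of $\delta$ and $\omega$. The process therefore stops, with at most $2^J$ classes.

For the second claim, round $\min(r^2,M)$ down to a finite grid, so that $\mathbb E(r^2-\bar r^2)\le\delta/2$, and use Assumption 2. ∎

### A2.2 The PAC-Bayesian Width Bound

**Proposition A1.** *Suppose Assumption 1 holds, and let $R\ge1$ and $\varepsilon\in(0,1)$. There is $\delta=\delta(R,\varepsilon,\omega)>0$ with the following property. For every $K$, all large $d$, and every $\delta$-proxy with $K$ classes, there is a seminorm $\|\cdot\|_*$ such that $\mathbb E\|g\|_*\le\varepsilon\sqrt d$ and the left side of (1) is at most*
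$$\|v\|_*+\mathbb E|\langle\Sigma c,v\rangle|$$
*whenever $|s|\le R$ is an integer and $\|c\|+\|v\|\le R$.*

*Proof.* For a bounded complex weight $b=b(x,y)$, define
$$\Psi_b(u)=\operatorname{Re}\mathbb E\big[b\,(x-i\Sigma u)\,e^{i\langle x,u\rangle}\big]\in\mathbb R^d.$$
Let $\mathcal B$ consist of the weights $i^j\mathbf 1\{\kappa\in A\}e^{isy}$, with $0\le j\le3$, $A\subset\{1,\dots,K\}$ and integer $|s|\le R$. Its size does not depend on $d$. Set
$$\|v\|_*=2\max_{b\in\mathcal B}\sup_{\|u\|\le R}\langle\Psi_b(u),v\rangle.$$

*Step 1: characteristic functions.* Let $b_t=e^{isy-(1-t^2)\langle\Sigma v,v\rangle/2}$ and $u_t=c+tv$. Then
$$\frac d{dt}\mathbb E\,b_te^{i\langle x,u_t\rangle}=i\,\mathbb E\big[b_t\langle x-i\Sigma u_t,v\rangle e^{i\langle x,u_t\rangle}\big]-\mathbb E\big[b_t\langle\Sigma c,v\rangle e^{i\langle x,u_t\rangle}\big].$$
For $t\in[0,1]$, the weight $b_t$ lies in the convex hull of $\mathcal B$. The first term therefore has modulus at most $\|v\|_*$. Integrating over $t$ gives the bound on (1).

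*Step 2: posterior means.* Let $e(t)=\sqrt t+R\inf_{M\ge0}(Mt+\omega(M))^{1/2}$, so that $e(0+)=0$ and $e(1)\le1+R$. If $|b|\le1$ and $\|u\|\le R$, then Cauchy–Schwarz and (A2) give
$$\|\Psi_b(u)\|\le(\mathbb E|b|^2)^{1/2}+(\mathbb E|b|^2\langle\Sigma u,u\rangle)^{1/2}\le e(\mathbb E|b|^2).\tag{A3}$$
Choose $\eta>0$ with $e(2\eta)\le\varepsilon/8$ and $R(R+3)\sqrt\eta\le\varepsilon/8$. Let $\tau_k=\operatorname{tr}\Sigma_k/d$. Call class $k$ *good* if $\mathbb P(\kappa=k)\ge\eta/K$ and $\tau_k\le1/\eta$. Bad classes have total probability at most $2\eta$, and good classes have $\|\Sigma_k\|_{\rm op}\le K/\eta$. Put
$$a=\mathbf 1\{\kappa\text{ good}\}\,e^{\tau_\kappa/(2\eta)}\le\bar a:=e^{1/(2\eta^2)},\qquad\rho_u=N\big(u,I/(\eta d)\big).$$
Let $\chi=a\,e^{-r^2/(2\eta)}$. For $b\in\mathcal B$, Gaussian integration gives
$$\int\Psi_{ab}\,d\rho_u=\Psi_{\chi b}(u)+\frac1{\eta d}\operatorname{Re}\mathbb E\big[\chi b\,\Sigma x\,e^{i\langle x,u\rangle}\big].$$
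The last term has norm $O(d^{-1/2})$. On bad classes, $\chi=0$. On good classes, $|\chi-1|\le\bar a\min\{1,|r^2-\tau_\kappa|/\eta\}$. Moreover, $\mathbb E|r^2-\tau_\kappa|\le\delta$ by (A2). So (A3) yields, for $\|u\|\le R$,
$$\Big\|\int\Psi_{ab}\,d\rho_u-\Psi_b(u)\Big\|\le e(2\eta)+\bar a\,e(\delta/\eta)+o(1)\le\frac\varepsilon4+o(1),\tag{A4}$$
provided that $\delta$ is small enough in terms of $R,\varepsilon,\omega$.

*Step 3: posterior variances.* The Jacobian of $\Psi_{ab}$ at $\theta$ is
$$\mathbb E[\beta_1(xx^\top-\Sigma)]+\mathbb E[\beta_2\,\Sigma\theta\,x^\top],$$
where $\beta_1,\beta_2$ are real weights, bounded by $\bar a$ and supported on good classes.

The first matrix has operator norm at most $2\bar a$. By (A2) and duality, its nuclear norm is at most $\bar a\delta d$. Its squared Frobenius norm is therefore at most $2\bar a^2\delta d$. The second matrix is a sum of at most $K$ rank-one matrices, each of norm at most $\bar aK\|\theta\|/\eta$.

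By the Gaussian Poincaré inequality, the total variance of $\Psi_{ab}$ under $\rho_u$ is at most $4\bar a^2\delta/\eta+O(1/d)$. Decreasing $\delta$ if necessary and using (A3) and (A4), we get for large $d$
$$\int\|\Psi_{ab}\|^2d\rho_u\le(R+3)^2.$$

*Step 4: change of measure.* For $\lambda>0$, let
$$Z(g)=\sum_{b\in\mathcal B}\int\exp\big(\lambda\langle g,\Psi_{ab}\rangle-\lambda^2\|\Psi_{ab}\|^2/2\big)\,d\rho_0,$$
so that $\mathbb EZ(g)=|\mathcal B|$. We have $\mathrm{KL}(\rho_u\|\rho_0)\le\eta R^2d/2$. The Donsker–Varadhan inequality $\int f\,d\rho\le\mathrm{KL}(\rho\|\rho_0)+\log\int e^f d\rho_0$ gives, simultaneously for all $b$ and $u$,
$$\lambda\Big\langle g,\int\Psi_{ab}\,d\rho_u\Big\rangle\le\frac{\lambda^2(R+3)^2}2+\frac{\eta R^2d}2+\log Z(g).$$
Take the supremum and then the expectation, and optimize over $\lambda$. With (A4), this gives for large $d$
$$\tfrac12\mathbb E\|g\|_*\le(R+3)\sqrt{\eta R^2d+2\log|\mathcal B|}+(\varepsilon/4+o(1))\sqrt d\le\varepsilon\sqrt d/2.\qquad∎$$

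### A2.3 Proof of Theorem 1

Cores come from an energy increment, as in weak regularity lemmas (Frieze & Kannan, 1999).

**Lemma A2.** *Let $A_1,\dots,A_J$ have operator norm at most $1$, and let $\eta>0$. Every $T\subset\mathbb B_m$ can be partitioned into a number of sets bounded in terms of $m,J,\eta$ only, with the following property. Each set $T'$ has a point $C\in\overline{\rm conv}\,T'$ such that all entries of $C^\top A_j(W-C)$, for $W\in T'$ and $j\le J$, lie in $[-3\eta,3\eta]$.*

*Proof.* Let $C_T$ be the point of $\overline{\rm conv}\,T$ with least Frobenius norm. Split $T$ by rounding all entries of the matrices $C_T^\top A_jW$ down to multiples of $\eta$. On a piece $T'$, the entries of $C_T^\top A_j(W-C_{T'})$ are at most $\eta$ in absolute value.

If $\|C_{T'}-C_T\|_F\le\eta$, then $C=C_{T'}$ works for this piece. Otherwise, repeat the procedure on $T'$. In that case the projection inequality gives $\|C_{T'}\|_F^2\ge\|C_T\|_F^2+\eta^2$. Squared norms are at most $m$, so the recursion has depth at most $1+m/\eta^2$. ∎

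*Proof of Theorem 1.* Choose $\eta\le\varepsilon^3/10$ with $8m\eta^2<\varepsilon$. Apply Proposition A1 with $R=2/\varepsilon$ and accuracy $\eta^2$, taking $\delta\le\varepsilon^3/4$. Use a proxy from Lemma A1. Then $\mathbb E\|g\|_*\le\eta^2\sqrt d$.

We first use the dual Sudakov argument (Ledoux & Talagrand, 1991). Under the law of $g/(4\eta\sqrt d)$, the symmetric set $\{\|\cdot\|_*\le\eta/2\}$ has mass at least $1/2$. Each of its translates by a point of $B^d$ therefore has mass at least $e^{-8\eta^2d}/2$. A maximal subset of $B^d$ with pairwise $\|\cdot\|_*$-distances above $\eta$ thus has at most $2e^{8\eta^2d}$ points. Hence $\mathbb B_m$ splits into at most $(2e^{8\eta^2d})^m$ sets, in each of which corresponding columns are within $2\eta$ for $\|\cdot\|_*$.

Refine these sets by Lemma A2, with accuracy $\eta/K$ and the matrices $I$ and $\mathbb P(\kappa=k)\Sigma_k$. For large $d$, there are at most $e^{\varepsilon d}$ cells. Each core lies in the closed convex hull of its cell. So for $c,v$ as in Definition 3,
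$$\|v\|_*\le2\eta/\varepsilon,\qquad\mathbb E|\langle\Sigma c,v\rangle|=\sum_k\mathbb P(\kappa=k)\,|\langle\Sigma_kc,v\rangle|\le3\eta/\varepsilon^2.$$
The sum of these bounds is at most $\varepsilon/2$, which proves (a).

For (b), use the proxy $\bar r^2I$. Replacing $\bar r$ by $r$ in (1) costs at most $\delta\|v\|^2/2\le\varepsilon/2$. Take
$$\mathcal U_c=\{u\in\mathbb S^{d-1}:\|u\|_*\le\eta,\ |\langle c,u\rangle|\le\eta\}.$$
The same estimates show that $(c,\mathcal U_c)$ is $\varepsilon$-Gaussian. Since $\int\|u\|_*d\pi_d=\mathbb E\|g\|_*/\mathbb E\|g\|\le2\eta^2$, the complement of $\mathcal U_c$ has measure at most $2\eta+1/(d\eta^2)\le\varepsilon$. ∎

### A2.4 Proof of Theorem 2

The next lemma is a Lindeberg replacement, in the spirit of Montanari & Saeed (2022), in which the core is kept fixed. Let $\tilde P_{C,V}$ be the empirical law of $(y_i,C^\top x_i+V^\top(\Sigma^{(i)})^{1/2}g_i)$.

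**Lemma A3.** *Let $L$ be a polynomial index and $\varepsilon_d\to0$. Uniformly over $\varepsilon_d$-Gaussian pairs with $C\in\mathbb B_m$ and $\emptyset\ne\mathcal V\subset2\mathbb B_m$, and over penalties $\mathrm{pen}\ge0$,*
$$\mathbb E\inf_{V\in\mathcal V}\{L(\hat P_{C+V},P_{C+V})+\mathrm{pen}(V)\}-\mathbb E\inf_{V\in\mathcal V}\{L(\tilde P_{C,V},P_{C+V})+\mathrm{pen}(V)\}\to0.$$

*Proof.* Split $\mathcal V$ into $\exp(O(d\log(2/\eta)))$ sets of diameter at most $\eta$. From each set, keep one point whose penalty is within $\eta$ of the infimum on that set. By (A1), restricting to these points changes both expectations by $O(\eta)$.

Next, replace the minimum of the objective $J(V)$ by $-(\beta n)^{-1}\log\sum_Ve^{-\beta nJ(V)}$. This costs $O(\beta^{-1}\log(2/\eta))$. Fix $\eta$ and $\beta$, and replace the observations by their surrogates one at a time. It suffices to show that each replacement changes the expected logarithm by $o(1)$.

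Let $z(V)$ be either version of observation $i$, including its label. Taylor's formula gives
$$-\beta nJ(V)=H(V)+\langle\lambda(V),\mathbf h(z(V))\rangle+O(1/n),$$
where $H$ and $\lambda$ do not depend on observation $i$, and $\lambda$ is uniformly bounded. Condition on the other observations, and let $\mu$ be the probability measure proportional to $e^{H(V)}$. We must compare
$$\mathbb E\log\int e^{\langle\lambda(V),\mathbf h(z(V))\rangle}d\mu(V)$$
for the two versions of $z$.

The exponent is bounded, so $\exp$ and $\log$ can be replaced by fixed polynomials at an arbitrarily small uniform cost. Expanding gives a bounded number of terms. Each is an integral over $V_1,\dots,V_j\sim\mu$ of a bounded coefficient times the joint characteristic function of $z(V_1),\dots,z(V_j)$ at a bounded frequency. By (1), the two versions of that characteristic function differ by at most $\varepsilon_d$. Finally, let $\beta\to\infty$ and then $\eta\to0$. ∎

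*Proof of Theorem 2.* By Section A1.1, we may assume that $L$ is a polynomial index. For a cell $T$ that meets $T_d$, let $X_T$ and $\tilde X_T$ be the two infima over $T\cap T_d$. Changing one triple $(x_i,y_i,g_i)$ changes each of them by $O(1/n)$. The bounded differences inequality gives
$$\mathbb E\max_T|X_T-\mathbb EX_T|=O\big(\sqrt{(1+\varepsilon_dd)/n}\big)=o(1),\tag{A5}$$
and likewise for $\tilde X_T$. Lemma A3 gives $\max_T|\mathbb EX_T-\mathbb E\tilde X_T|\to0$. Taking the minimum over cells finishes the proof. ∎

## A3 Postponed Proofs for Section 4

### A3.1 Proof of Proposition 1

By coupling the marks and using (A1), we may take $\nu_d=\nu$. Replacing $\sigma$ by $\min(\sigma,M)$ changes both sides by $O(\nu(\sigma>M))$ in expectation. Both sides are also Lipschitz in $h$ for the supremum norm. We may thus assume that $\psi$ is smooth in $z$, with $|\psi|,|\partial_z\psi|,|\partial_z^2\psi|\le B$ for some $B\ge1$.

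By bounded differences, it suffices to treat expectations. We also replace $n$ by a Poisson variable of mean $\alpha d$, which changes the expected logarithm by $o(d)$. In this subsection only, $C$ denotes constants and $w$ denotes perturbation parameters.

**Properties of $\Phi$.** Let $Y(\gamma)$ be a centered Gaussian process with covariance $q_{\gamma\wedge\gamma'}$. Fact 1 gives
$$\Phi_\psi(q)=\mathbb E\log\sum_\gamma v_\gamma\,\mathbb E_G\exp\psi\big(a,Y(\gamma)+\sqrt{1-q_k}\,G\big).\tag{A6}$$

**Lemma A4.** *For step paths, $\Phi_\psi(q')-\Phi_\psi(q)\le\frac{B^2}2\sup_{t\in[0,1]}\int_t^1(q-q')$. Hence $\Phi_\psi$ extends $L^1$-continuously to all nondecreasing paths with values in $[0,1]$, with the same bound.*

*Proof.* Refine both paths to common breakpoints, which does not change $\Phi_\psi$. Let $Y_0=\sqrt{q_0}\,G$. Obtain $Y_{j+1}$ from $Y_j$ by a Gaussian step of variance $q_{j+1}-q_j$, tilted by $e^{\zeta_j(\varphi_{j+1}(Y_{j+1})-\varphi_j(Y_j))}$. Differentiating the recursion shows that $\varphi_j'(Y_j)$ is a martingale bounded by $B$. Thus $M_j=\mathbb E\varphi_j'(Y_j)^2$ is nondecreasing in $j$ and lies in $[0,B^2]$.

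Increasing $q_j$ lengthens one Gaussian step and shortens the next. By the heat equation,
$$\partial_{q_j}\Phi_\psi=\tfrac12\mathbb E[\varphi_j''+\zeta_{j-1}\varphi_j'^2](Y_j)-\tfrac12\mathbb E[\varphi_j''+\zeta_j\varphi_j'^2](Y_j)=-\tfrac12(\zeta_j-\zeta_{j-1})M_j.$$
Integrating along the segment from $q$ to $q'$ gives $\Phi_\psi(q')-\Phi_\psi(q)=\frac12\int(q-q')M$, for a nondecreasing function $M$ with values in $[0,B^2]$. Write $M$ as a mixture of indicators of intervals $[t,1]$. ∎

Now let $\langle\cdot\rangle$ denote random measures on spheres whose overlaps converge as in Fact 2. For $j$ fresh observations,
$$\mathbb E\log\Big\langle\exp\sum_{i\le j}\psi(a_i,\langle g_i,u\rangle)\Big\rangle\to j\,\Phi_\psi(q^*).\tag{A7}$$
Indeed, approximating $\log$ uniformly by polynomials shows that the left side is a continuous functional of the law of the overlap array. On a cascade array completed with unit diagonal, this functional equals $j\Phi_\psi(q)$ by Fact 1. Fact 2 and Lemma A4 then give (A7).

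**Perturbation.** Let $N$ be large, $s=N^{3/8}$ and $\theta=N^{-1/8}$. Add $s\sum_{p\le N}2^{-p}w_pH_p(u)$ to the Hamiltonian, where the $H_p$ are independent centered Gaussian processes with covariance $\langle u,u'\rangle^p$. Write $F(w)=\mathbb E\log Z(w)$ for the expected log-partition function. It is convex in $w$. Jensen's inequality and Gaussian integration by parts give
$$0\le F(w)-F(0)\le\frac{s^2}2\sum_p4^{-p}w_p^2,\qquad\partial_pF=s^24^{-p}w_p\,\mathbb E\langle1-R_{12}^p\rangle.\tag{A8}$$
Put $\Delta_p(w)=F(w+\theta e_p)+F(w-\theta e_p)-2F(w)$.

**Lemma A5.** *Suppose that $\operatorname{Var}\log Z\le CN$ on $[0,3]^N$, that $w\in[1,2]^N$, and that $\max_p\Delta_p(w)\le N^{3/5}$. Then every limit of the overlap array as $N\to\infty$ satisfies the Ghirlanda–Guerra identities.*

*Proof.* Fix $p$. Let $\lambda=2^{-p}s\theta$, and define $b$ by $2\lambda b=F(w+\theta e_p)-F(w-\theta e_p)$. The two variables $\log\langle e^{\pm\lambda(H_p-b)}\rangle$ have mean $\Delta_p/2$ and variance $O(N)$. By Jensen's inequality, $\lambda\langle|H_p-b|\rangle$ is at most their maximum plus $\log2$. Hence $\mathbb E\langle|H_p-b|\rangle=O(N^{7/20})=o(s)$.

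It follows that $\mathbb E\langle fH_p(u^1)\rangle-\mathbb E\langle f\rangle\mathbb E\langle H_p\rangle=o(s)$ for bounded $f$. Integrating by parts and dividing by $s2^{-p}w_p$ gives the identities. ∎

**Upper bound.** Fix a step path $q$ with $q_k<1$ and $\eta>0$, and take $N=d$. On $\mathbb S^{d-1}\times\mathbb N^k$, with reference measure $\pi_d\otimes v$, consider the Hamiltonian
$$\sum_{i\le\mathrm{Poi}(t)}\psi(a_i,\langle g_i,u\rangle)+\sum_{j=0}^k\sqrt{d\,b_j}\,\langle z_{\gamma|j},u\rangle$$
together with the perturbation. Here $b_j\ge0$, and the $z$'s are independent standard Gaussian vectors. Let $F(t,b,w)$ be its expected log-partition function. Put $E_j=\int_{\zeta_{j-1}}^1q$, so that $1-E_j=D_j+\zeta_{j-1}q_j$. We claim that
$$F(0,b,0)\le dS(q)+\frac d2\sum_jb_j(1-E_j)+C\sqrt d\Big(1+\sum_jb_j\Big).\tag{A9}$$

For $\Lambda>0$ and $z\in\mathbb R^d$, restrict $\mathbb E\exp(\langle z,g\rangle-(\Lambda-1)\|g\|^2/2)$ to the event $d\le\|g\|^2\le d+\sqrt d$. This event has probability bounded away from zero, and spherical averages of $e^{\langle z,\cdot\rangle}$ increase with the radius. Therefore
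$$\log\int e^{\sqrt d\langle z,u\rangle}d\pi_d\le\frac d2(\Lambda-1-\log\Lambda)+\frac{\|z\|^2}{2\Lambda}+\frac{\Lambda\sqrt d}2+C.$$
Take $\Lambda=\Lambda_k$, where $\Lambda_0=1/D_0$ and $\Lambda_j=\Lambda_{j-1}+\zeta_{j-1}b_j$. The recursion of Fact 1 is monotone, and it is explicit on quadratics. Up to the error term in (A9), it bounds $2F(0,b,0)/d$ by
$$\Lambda_k-1-\log\Lambda_k+\sum_{j=1}^k\frac1{\zeta_{j-1}}\log\frac{\Lambda_j}{\Lambda_{j-1}}+b_0D_0.$$
Subtracting $\sum_jb_j(1-E_j)$ and summing by parts leaves
$$\frac{q_0}{D_0}+\frac{\log D_0}{\zeta_0}+\sum_{j=1}^k\Big(\frac1{\zeta_{j-1}}-\frac1{\zeta_j}\Big)\big(\log\Lambda_j-\Lambda_jD_j+1\big).$$
The last bracket is at most $-\log D_j$. The whole expression is then at most $2S(q)$, which proves (A9).

Now maximize
$$\Xi=F(t,b,w)-\frac d2\sum_jb_j(1-E_j+\eta)-s^2\|w-\mathbf 1\|^2-t\big(\Phi_\psi(q)+B^2\eta\big)$$
over $t\in[0,\alpha d]$, $b\ge0$ and $w\in\mathbb R^d$. We have $|\partial_tF|\le B$ and $\Xi(0,0,\mathbf 1)\ge0$. By (A8) and (A9), for large $d$ a maximizer exists and satisfies $\sum_jb_j\le C$, where $C$ may depend on $q$ and $\eta$. Optimality in $w$ and (A8) give $w_p\in[1,4/3]$ and $\Delta_p\le2s^2\theta^2=2\sqrt d$.

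The variance condition of Lemma A5 also holds. Place the observations, the perturbation and $z_{\gamma|0}$ at the root. By Fact 1, the conditional variance of $\log Z$ is $O(1)$. The conditional mean changes by at most $B$ when an observation is added, and it is $O(\sqrt d)$-Lipschitz in $z_{\gamma|0}$ and the coefficients of the perturbation. The Poisson and Gaussian Poincaré inequalities bound its variance by $Cd$.

Suppose that the maximizer has $t>0$ for infinitely many $d$. Pass to a subsequence along which the overlaps converge, with quantile function $q^*$. The derivative $\partial_tF$ is the left side of (A7) with $j=1$. So $\partial_t\Xi\ge0$ gives
$$\Phi_\psi(q^*)\ge\Phi_\psi(q)+B^2\eta.\tag{A10}$$
On the other hand, integration by parts gives
$$\partial_{b_j}F=\frac d2\big(1-\mathbb E\langle R_{12}\mathbf 1\{\gamma^1\wedge\gamma^2\ge j\}\rangle\big).$$
The right derivative of $\Xi$ in $b_j$ is nonpositive, so the expectation here is at least $E_j-\eta$. The event inside it has probability $1-\zeta_{j-1}$ by Fact 1. By rearrangement, $\int_{\zeta_{j-1}}^1q^*\ge E_j-\eta$.

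The function $\tau\mapsto\int_\tau^1q^*$ is concave, while $\tau\mapsto\int_\tau^1q$ is affine between breakpoints. Hence $\int_\tau^1(q-q^*)\le\eta$ for all $\tau$. By Lemma A4, this contradicts (A10).

The maximizer therefore has $t=0$ for large $d$. By (A8) and (A9), $\Xi(\alpha d,0,\mathbf 1)\le dS(q)+o(d)$. Removing the perturbation and letting $\eta\to0$ proves the upper bound.

**Lower bound.** Let $F(t,d,w)$ now refer to the perturbed model on $\mathbb S^{d-1}$ with $\mathrm{Poi}(t)$ observations and no cascade. We keep $s=N^{3/8}$ fixed while $d$ ranges over $(N^{3/4},N]$. Put $t=\alpha(d-1)$ and
$$I_d(w)=F(t+\alpha,d,w)-F(t,d-1,w),\qquad w\in[1,2]^N.$$
Let $\langle\cdot\rangle$ be the Gibbs measure at $(t,d,w)$. It satisfies the variance condition of Lemma A5, as above.

Let $Z_\tau$ be the partition function for the uniform probability on the slice $u_d=\tau/\sqrt d$. Overlaps on this slice equal $(1-\tau^2/d)R+\tau^2/d$, where $R$ is an overlap in $\mathbb S^{d-2}$. By Gaussian integration by parts, the derivative of $\mathbb E\log Z_\tau$ with respect to $\tau^2/d$ is $O(tB^2+s^2)=O(d)$. Hence
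$$\mathbb E\log Z_\tau\ge F(t,d-1,w)-C\tau^2.$$
Let $\rho(\tau)=e^{-\tau^2/(2\epsilon)}$, and let $p_d$ be the density of $\sqrt d\,u_d$ under $\pi_d$. Then $Z\langle\rho(\sqrt d\,u_d)\rangle=\int p_d\,\rho\,Z_\tau\,d\tau$. Apply Jensen's inequality with weights proportional to $p_d\rho$. Since $p_d$ tends to the standard normal density,
$$F(t,d,w)-F(t,d-1,w)\ge-\mathbb E\log\langle\rho(\sqrt d\,u_d)\rangle+\frac12\log\frac\epsilon{1+\epsilon}-C\epsilon-o(1).\tag{A11}$$
Taking $\epsilon=1$ shows that $I_d(w)\ge-C$ uniformly.

Call $(d,w)$ *regular* if $\max_p\Delta_p(w)\le N^{3/5}$ for the system $(t,d)$. Consider regular pairs with $N\to\infty$, along which the overlaps converge with quantile function $q^*$. By (A7) and dominated convergence,
$$F(t+\alpha,d,w)-F(t,d,w)\to\alpha\Phi_\psi(q^*).\tag{A12}$$
By rotation invariance, $\sqrt d\,u_d$ in (A11) can be replaced by $\sqrt d\langle g,u\rangle/\|g\|$. Bound $\rho$ by $\rho+\eta$ and use $\|g\|/\sqrt d\to1$. Then (A7) shows that the expectation in (A11) has upper limit at most $\Phi_{\log(\rho+\eta)}(q^*)$.

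As $\eta\to0$, we have $\Phi_{\log(\rho+\eta)}(q)\to\Phi_{\log\rho}(q)$ uniformly over step paths. To see this, let $X\le1$ be the sum in (A6) for $\log\rho$. Jensen's inequality gives $\mathbb E\log^2X\le3/(4\epsilon^2)$, so $\mathbb E\log(1+\eta/X)\to0$ uniformly.

For $\log\rho$, the recursion in Definition 2 is explicit. With $D_{k+1}=0$,
$$\varphi_j(z)=-\frac{z^2}{2(\epsilon+D_j)}-\sum_{l=j}^k\frac1{2\zeta_l}\log\frac{\epsilon+D_l}{\epsilon+D_{l+1}}.$$
It follows that
$$-\Phi_{\log\rho}(q)+\frac12\log\frac\epsilon{1+\epsilon}=S\Big(\frac q{1+\epsilon}\Big).$$
By Lemma A4, replacing $q$ by $q/(1+\epsilon)$ changes $\Phi_\psi$ by $O(\epsilon)$. Add (A11) and (A12), approximate $q^*$ by step paths, and let $\eta\to0$ and then $\epsilon\to0$. This gives $I_d(w)\ge f_\nu(h)-o(1)$, uniformly over regular pairs.

Finally, draw $w$ uniformly from $[1,2]^N$. Convexity and (A8) give $\mathbb E_w\Delta_p\le6s^2\theta^24^{-p}$. For each $d$, the pair $(d,w)$ is therefore regular with probability $1-O(N^{-1/10})$. Summing $\mathbb E_wI_d(w)$ over $d$ gives $\mathbb E_wF(\alpha N,N,w)\ge Nf_\nu(h)-o(N)$. Removing the perturbation by (A8) completes the proof. ∎

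### A3.2 Proof of Proposition 2

*Maximal values.* The map $u\mapsto\int h\,dQ_u$ has a Lipschitz constant bounded in probability, and a cap of radius $\eta$ has measure at least $(\eta/3)^d$. Its maximum is therefore within $O_{\mathbb P}(\eta)+O(\beta^{-1}\log(3/\eta))$ of
$$\frac1{\beta n}\log\int\exp\Big(\beta n\int h\,dQ_u\Big)d\pi_d.$$
By Proposition 1, $f_\nu$ is convex and $f_\nu(0)=0$. So $f_\nu(\beta h)/\beta$ is nondecreasing, and it is bounded. Hence $\mathrm{val}_\nu(h)$ exists and is the limit of the maximum. Taking $h=\min(|z|,M)$ and using (A1) shows that $\Gamma(\nu)\subset\mathcal K_{2+2/\sqrt\alpha}$. In particular, $\Gamma(\nu)$ is compact.

*Outer bound.* The points of $\mathcal K_M$ at distance at least $\eta$ from $\Gamma(\nu)$ form a compact set. It is covered by finitely many open sets $\{Q:\int h\,dQ>\mathrm{val}_\nu(h)+\eta'\}$ with $\eta'>0$. With probability tending to one, no $Q_u$ lies in any of them. Now let $M\to\infty$.

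*Inner bound.* Fix a finite list $\mathbf h$ of bounded Lipschitz functions, and put $\Lambda(\lambda)=f_\nu(\langle\lambda,\mathbf h\rangle)/\alpha$. This function is convex. By (A6), the Hessian of $\Phi_\psi(q)$ in $\lambda$ is an average of covariance matrices of $\mathbf h$, so it is bounded uniformly in $q$. Thus $\Lambda$ minus a fixed quadratic is an infimum of concave functions. Being both convex and semiconcave, $\Lambda$ is differentiable.

Let $H(u)=\int\mathbf h\,dQ_u$, and consider the probability measure proportional to $e^{n\langle\lambda,H\rangle}d\pi_d$. By Markov's inequality and Proposition 1, it gives the set $\{\pm(H_j-\partial_j\Lambda(\lambda))>\eta\}$ mass at most
$$\exp\Big(n\big[\Lambda(\lambda\pm te_j)-\Lambda(\lambda)\mp t\,\partial_j\Lambda(\lambda)-t\eta+o_{\mathbb P}(1)\big]\Big).$$
This tends to zero for small $t>0$. Hence $\min_u\|H(u)-\nabla\Lambda(\lambda)\|\to0$ in probability, for each $\lambda$.

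Now let $Q\in\Gamma(\nu)$ and $z=\int\mathbf h\,dQ$. By the definition of $\Gamma(\nu)$, the convex function $\Lambda(\lambda)-\langle\lambda,z\rangle+\eta\|\lambda\|$ tends to infinity along every ray. It therefore has a minimizer, at which $\|\nabla\Lambda(\lambda)-z\|\le\eta$. It follows that $\min_u\|H(u)-z\|\to0$ in probability.

On $\mathcal K_M$, finitely many test functions control the metric to any prescribed accuracy. So the distance from $Q$ to $\{Q_u\}$ tends to zero in probability. Compactness of $\Gamma(\nu)$ makes this uniform in $Q$. ∎

### A3.3 Proof of Theorem 3

Let $L$ be a polynomial index. For marks of law $\nu\in\mathcal N$, define
$$b_d(\nu)=\mathbb E\min_uL(Q_u,P_\nu^*),\qquad b(\nu)=\min_{Q\in\Gamma(\nu)}L(Q,P_\nu^*).$$
By Proposition 2, $b_d(\nu_d)\to b(\nu)$ whenever $\nu_d\to\nu$. Since $\mathcal N$ is compact, $b_d\to b$ uniformly. Let $X=\min_{\|w\|=1}L(\hat P_w,P_w)$. We claim that
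$$\mathbb EX=\inf_{c\in B^d}b_d(\nu_c)+o(1).\tag{A13}$$
Apply Theorem 1(b) with $\varepsilon_d\to0$ slowly, and write $\sigma_c=\sqrt{1-\|c\|^2}$.

*Lower bound.* Let $w$ be a unit vector in a cell with core $c$, and put $v=w-c$. Then $\big|\|v\|^2-\sigma_c^2\big|=2|\langle c,v\rangle|\le2\varepsilon_d$. So $v$ is within $o(1)$ of $\sigma_cu$ for some unit vector $u$. By (1), the moments of $P_w$ that appear in $L$ are within $o(1)$ of those of $P^*_{\nu_c}$.

Lemma A3 and (A1) now show that the expected infimum over the unit vectors of this cell is at least $b_d(\nu_c)-o(1)$, uniformly over cells. By (A5), the minimum over cells commutes with the expectation up to $o(1)$.

*Upper bound.* Fix any $c\in B^d$. The joint law of the $g_i$ is rotation invariant. Minimizing $L(Q_u,P^*_{\nu_c})$ over $\mathcal U_c$ therefore has the same expectation as minimizing it over an independent uniform rotation of $\mathcal U_c$. The rotated set contains a given global minimizer with probability at least $1-\varepsilon_d$. So this restricted minimum has expectation $b_d(\nu_c)+o(1)$.

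Apply Lemma A3 to the pair $(c,\sigma_c\mathcal U_c)$, and use (1) for the test laws. We obtain
$$\mathbb E\inf_{w\in c+\sigma_c\mathcal U_c}L(\hat P_w,P_w)=b_d(\nu_c)+o(1),$$
uniformly in $c$. All these vectors $w$ have norm $1+o(1)$. By (A1), normalizing them changes the expectation by $o(1)$. This proves (A13).

*Conclusion.* Let $\mathcal D_d$ be the deterministic set in Theorem 3. By bounded differences, $X-\mathbb EX\to0$ in probability. Together with (A13), this gives
$$\inf_{\mathcal F_d}L-\inf_{\mathcal D_d}L\to0\quad\text{in probability.}$$
For large $M$, both sets lie in $\mathcal K_M^2$ with probability $1-O(1/M)$. By density, the convergence extends to all bounded continuous $L$.

Apply it to the distance functions from the points of a finite $\eta$-net of $\mathcal K_M^2$. On the event above, this gives $d_H(\mathcal F_d,\mathcal D_d)\le2\eta+o_{\mathbb P}(1)$. Letting $\eta\to0$ and $M\to\infty$ completes the proof. ∎
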